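# A Short Proof of the Convergence Conditions of Gaussian Belief Propagation Under General Pairwise Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian belief propagation (BP) estimates the marginals of a Gaussian distribution by local message passing, but it need not converge on a graph with cycles. Li and Wu (2019) characterized its convergence under an arbitrary pairwise factorization: the variances converge exactly when an explicit set $\mathcal Q$ is non-empty, and the means then converge exactly when a matrix $\mathbf A$ has spectral radius below one. Their proof rests on a chain of earlier convergence theorems. This paper gives a short direct proof from two observations. The upper limit of the message precisions is also a lower bound for them, and the suitably centered linear coefficients obey a homogeneous recursion. The same observations give the asynchronous criterion and convergence in the pairwise linear Gaussian model. As in the original proof, the necessity of the spectral condition refers to the iteration with the precisions at their limit. A four-variable example shows that this qualification cannot be removed.

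**Keywords:** Gaussian belief propagation, convergence analysis, pairwise factorization, asynchronous scheduling, subsolution

## 1. Introduction

In Gaussian belief propagation (BP), the variables of a Gaussian model exchange pairs of numbers with their neighbors. When these messages converge, they yield the exact means (Weiss and Freeman, 2000). The algorithm is therefore used for distributed tasks such as averaging (Moallemi and Van Roy, 2006) and clock synchronization (Leng and Wu, 2011), and the basic question is when it converges.

The classical answers are sufficient conditions: diagonal dominance (Weiss and Freeman, 2000), walk-summability (Malioutov et al., 2006) and convex decomposability (Moallemi and Van Roy, 2009). Su and Wu (2014, 2015) gave necessary and sufficient conditions for one factorization. The main theorem of Li and Wu (2019, Theorem 1) extends these to all pairwise factorizations. It has an asynchronous companion (their Theorem 2) and an application to the pairwise linear Gaussian model (their Theorem 10). More recently, Watanabe (2026) studied the fixed points of the precision equations, treating the convergence criterion as known.

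The existing proofs have several stages. Li and Wu obtain the variance criterion from Su and Wu (2014, Theorem 4 and Lemma 3). For the means, they use the argument of Su and Wu (2015, Theorem 3) and convergence theorems of Bertsekas and Tsitsiklis (1989). Their Theorem 10 also needs results on walk-summability and a layer-by-layer construction. In the convex decomposable case, Moallemi and Van Roy (2009) analyze the synchronous iteration by monotonicity and walk-sums, and then transfer the result to asynchronous schedules by a general theorem.

This paper proves all three theorems directly. For the variances, every subsolution of the precision update lies below all iterates, and the upper limit of the iterates is itself a subsolution. This gives convergence and identifies the limit, for all admissible initializations and all schedules at once. For the means, a change of variables removes the constant term from the recursion, and necessity becomes a computation on one edge. The main theorem is proved in Appendices A–C. The only outside result needed is that a matrix of spectral radius less than $s$ has an operator norm less than $s$ (Horn and Johnson, 1985, Lemma 5.6.10).

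Several ingredients are borrowed. The shift of the messages and the lower bound by subsolutions appear in Li and Wu (2019, Appendices C and E), building on Su and Wu (2014). Greatest subsolutions go back to Tarski (1955), and taking an upper limit to produce a subsolution is a standard device for monotone schemes (Barles and Souganidis, 1991). Identity (12) is a familiar Schur complement formula; see Watanabe (2026, equation (2.3)). Comparison with the exact mean is used on computation trees by Weiss and Freeman (2000) and Zhang et al. (2020). The contraction steps follow Chazan and Miranker (1969) and Moallemi and Van Roy (2009, Section VI). The contribution here is the short argument that combines these ideas, together with the boundary case in Section 6.

*Notations:* Inequalities, absolute values and upper limits of vectors and matrices are taken entry by entry. The all-ones vector is $\mathbf 1$, the spectral radius is $\rho(\cdot)$, and $\mathbf J\succ\mathbf 0$ means that $\mathbf J$ is positive definite.

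## 2. Gaussian Model and Message Updates

We first describe the factorization (Section 2.1) and then the algorithm and its schedules (Section 2.2).

### 2.1. General Pairwise Factorization

Consider a Gaussian density on $\mathbb R^n$ proportional to the product of the node and edge factors

$$
\begin{aligned}
f_i(x_i)&=\exp\{-\tfrac12\phi_ix_i^2+\psi_ix_i\},\\
f_{ij}(x_i,x_j)&=\exp\{-\tfrac12\gamma_{ij}x_i^2-\tfrac12\gamma_{ji}x_j^2-\tau_{ij}x_ix_j+\kappa_{ij}x_i+\kappa_{ji}x_j\}.
\end{aligned}\tag{1}
$$

The edges are the pairs with $\tau_{ij}=\tau_{ji}\ne0$, and $\mathcal B_i$ is the set of neighbors of $i$. The information matrix $\mathbf J\succ\mathbf 0$ and the potential vector $\mathbf h$ are given by

$$
J_{ii}=\phi_i+\sum_{k\in\mathcal B_i}\gamma_{ik},\qquad J_{ij}=\tau_{ij}\ (i\ne j),\qquad h_i=\psi_i+\sum_{k\in\mathcal B_i}\kappa_{ik}.\tag{2}
$$

The exact mean is $\boldsymbol\mu=\mathbf J^{-1}\mathbf h$. We take the graph to be connected. This is implicit in Li and Wu (2019), whose criterion tests the belief precision at one node only. On a disconnected graph, the results apply to each component.

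### 2.2. Gaussian BP and Its Schedules

The message from $j$ to a neighbor $i$ is proportional to $\exp\{-\frac12\alpha_{j\to i}x_i^2+\beta_{j\to i}x_i\}$. It is updated by multiplying $f_jf_{ij}$ by the messages that $j$ has received from $\mathcal B_j\setminus i$ and integrating out $x_j$.

Under *totally asynchronous scheduling*, each message is updated at infinitely many times $l\ge1$ and is unchanged at all other times. An update at time $l$ reads each incoming message as it stood at some earlier time, and these earlier times tend to infinity with $l$. *Synchronous scheduling* is the case in which all messages are updated at every time $l$ from the values at time $l-1$. A hat marks a value read by an update.

Put $a_{j\to i}=\alpha_{j\to i}-\gamma_{ij}$ and $b_{j\to i}=\beta_{j\to i}-\kappa_{ij}$, so that $\boldsymbol\alpha^{(0)}\ge\boldsymbol\gamma$ means $\mathbf a^{(0)}\ge\mathbf 0$. For a vector $\mathbf q$ indexed by directed edges, define

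$$
\begin{aligned}
\sigma_i(\mathbf q)&=\sum_{k\in\mathcal B_i}q_{k\to i},&\qquad \nu_i(\mathbf q)&=J_{ii}+\sigma_i(\mathbf q),\\
p_{j\to i}(\mathbf q)&=J_{jj}+\sum_{k\in\mathcal B_j\setminus i}q_{k\to j},& g_{j\to i}(\mathbf q)&=-\frac{J_{ij}^2}{p_{j\to i}(\mathbf q)}.
\end{aligned}\tag{3}
$$

Where $p_{j\to i}>0$, the function $g_{j\to i}$ is negative, continuous and nondecreasing in every coordinate.

The integral in an update is finite exactly when $p_{j\to i}(\hat{\mathbf a})>0$. Completing the square then gives

$$
a^{(l)}_{j\to i}=g_{j\to i}(\hat{\mathbf a}),\qquad
b^{(l)}_{j\to i}=-\frac{J_{ij}}{p_{j\to i}(\hat{\mathbf a})}\Big(h_j+\sum_{k\in\mathcal B_j\setminus i}\hat b_{k\to j}\Big).\tag{4}
$$

Otherwise the message is undefined. Convergence always includes the requirement that all updates be defined.

The belief at $i$ is the product of $f_i$ and the incoming messages. Its variance is $1/\nu_i(\mathbf a^{(l)})$ and its mean is

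$$
\mu_i^{(l)}=\frac{h_i+\sigma_i(\mathbf b^{(l)})}{\nu_i(\mathbf a^{(l)})}.\tag{5}
$$

## 3. Convergence Under General Pairwise Factorization

Call $\mathbf q$ a *subsolution* if $\mathbf p(\mathbf q)>\mathbf 0$ and $\mathbf q\le\mathbf g(\mathbf q)$. In this language, the set in Li and Wu (2019, equation (15)) is

$$
\mathcal Q=\{\mathbf q\mid \mathbf q\text{ is a subsolution and }\nu_1(\mathbf q)>0\}.\tag{6}
$$

The first lemma settles the variances under both schedulings.

**Lemma 1 (Limit of the precisions)** *Fix any totally asynchronous schedule and any $\mathbf a^{(0)}\ge\mathbf 0$. If $\mathcal Q\neq\emptyset$, there is a greatest subsolution $\mathbf a^*$, all updates are defined, and $\mathbf a^*\le\mathbf a^{(l)}\to\mathbf a^*=\mathbf g(\mathbf a^*)$. Moreover, with $\mathbf p^*=\mathbf p(\mathbf a^*)$,*

$$
\nu_i(\mathbf a^*)>0\ \text{ at every node},\qquad J_{ij}^2<p^*_{i\to j}\,p^*_{j\to i}\ \text{ on every edge}.\tag{7}
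$$

*Conversely, if the belief variances converge to positive numbers, then $\mathcal Q\ne\emptyset$.*

**Proof** See Appendix A. ∎

When $\mathcal Q\ne\emptyset$, define the matrix $\mathbf A$ by

$$
(\mathbf A\mathbf u)_{j\to i}=-\frac{J_{ij}}{p^*_{j\to i}}\sum_{k\in\mathcal B_j\setminus i}u_{k\to j}.\tag{8}
$$

We call (4) the *joint iteration* when it starts from $\mathbf a^{(0)}\ge\mathbf 0$, and the *limiting iteration* when the precisions are held at the fixed point $\mathbf a^*$. The synchronous limiting iteration has the form $\boldsymbol\beta^{(l)}=\mathbf A\boldsymbol\beta^{(l-1)}+\mathbf d$ with $\mathbf d$ constant. It is equation (16) of Li and Wu (2019), for which they prove their criterion for the means. The next lemma applies to both iterations.

**Lemma 2 (Homogeneous recursion for the error)** *Define*

$$
e^{(l)}_{j\to i}=b^{(l)}_{j\to i}-a^{(l)}_{j\to i}\mu_i+J_{ij}\mu_j.\tag{9}
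$$

*Then each update and each belief mean satisfy*

$$
e^{(l)}_{j\to i}=-\frac{J_{ij}}{p_{j\to i}(\hat{\mathbf a})}\sum_{k\in\mathcal B_j\setminus i}\hat e_{k\to j},
\qquad
\mu_i^{(l)}-\mu_i=\frac{\sigma_i(\mathbf e^{(l)})}{\nu_i(\mathbf a^{(l)})}.\tag{10}
$$

**Proof** See Appendix B. ∎

We say that the means *converge to unique values* if they converge for every $\boldsymbol\beta^{(0)}$ to a limit that does not depend on $\boldsymbol\beta^{(0)}$. The two lemmas give Theorems 1 and 2 of Li and Wu (2019).

**Theorem 3 (Synchronous scheduling)** *For any factorization (1) and any $\boldsymbol\alpha^{(0)}\ge\boldsymbol\gamma$, the belief variances converge to positive values if and only if $\mathcal Q\ne\emptyset$. These values do not depend on the initialization. If $\mathcal Q\ne\emptyset$, the belief means of the limiting iteration converge to unique values if and only if $\rho(\mathbf A)<1$. In that case, the means of both the limiting and the joint iteration converge to $\boldsymbol\mu$.*

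**Proof** See Appendix C. ∎

**Theorem 4 (Totally asynchronous scheduling)** *The variance criterion of Theorem 3 holds under every totally asynchronous schedule, with the same limits. If $\mathcal Q\ne\emptyset$ and $\rho(|\mathbf A|)<1$, the belief means of both iterations converge to $\boldsymbol\mu$ under every such schedule and for every $\boldsymbol\beta^{(0)}$.*

**Proof** See Appendix D. ∎

## 4. Invariance and the Classical Sufficient Conditions

Equations (3)–(6) involve only $\mathbf J$ and $\mathbf h$. Hence $\mathcal Q$, $\mathbf a^*$, $\mathbf A$ and the limits in Theorems 3 and 4 are the same for all factorizations of a given density.

Let $\mathbf M$ be the comparison matrix of $\mathbf J$, with $M_{ii}=J_{ii}$ and $M_{ij}=-|J_{ij}|$ for $i\ne j$. The model is *walk-summable* if $\mathbf M\succ\mathbf 0$, which is one of the equivalent forms in Malioutov et al. (2006). Strict diagonal dominance, pairwise-normalizability and convex decomposability all imply this. Indeed, each forces positive definiteness and is unaffected by the signs of the off-diagonal entries. The following therefore gives Corollary 7 of Li and Wu (2019).

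**Corollary 5 (Walk-summable models)** *If $\mathbf M\succ\mathbf 0$, then $\mathcal Q\ne\emptyset$ and $\rho(|\mathbf A|)<1$. Thus Gaussian BP converges under both schedulings, for any factorization (1) and any $\boldsymbol\alpha^{(0)}\ge\boldsymbol\gamma$.*

**Proof** See Appendix E. ∎

The proof writes down an element of $\mathcal Q$ and a positive vector $\mathbf v$ with $|\mathbf A|\mathbf v<\mathbf v$. Weights closely related to $\mathbf v$ occur in the synchronous rate estimates of Zhang et al. (2020).

## 5. Convergence in the Pairwise Linear Gaussian Model

The pairwise linear Gaussian model is the special case of (1) with

$$
f_i\propto\exp\{-\tfrac12\zeta_i(x_i-y_i)^2\},\qquad
f_{ij}\propto\exp\{-\tfrac12\eta_{ij}(z_{ij}-c_{ij}x_i-c_{ji}x_j)^2\},\tag{11}
$$

where $\zeta_i\ge0$, and where $\eta_{ij}>0$ and $c_{ij}c_{ji}\ne0$ on each edge. Its comparison matrix is again the matrix of a sum of squares. This observation underlies the relation between factor width two and H-matrices (Boman et al., 2005), which Du et al. (2018) brought to Gaussian BP. It yields Theorem 10 of Li and Wu (2019).

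**Theorem 6 (One informative prior suffices)** *In model (11), suppose that $\zeta_i>0$ for some $i$. Then Gaussian BP converges under synchronous and totally asynchronous scheduling for any $\boldsymbol\alpha^{(0)}\ge\boldsymbol\gamma$.*

**Proof** See Appendix F. ∎

## 6. An Example at the Boundary

One could also read the "only if" in Theorem 1 of Li and Wu (2019) as a claim about the joint iteration. That reading is false, but it can fail only when $\rho(\mathbf A)=1$. None of the preceding results depends on this section.

**Proposition 7 (Necessity for the joint iteration)** *Consider the synchronous joint iteration.*

*(a) If $\mathcal Q\ne\emptyset$ and the means converge to unique values for some $\boldsymbol\alpha^{(0)}\ge\boldsymbol\gamma$, then $\rho(\mathbf A)\le1$.*

*(b) Let*

$$
\mathbf J=2\sqrt2\,\mathbf I+\mathbf S,\qquad
\mathbf S=\begin{bmatrix}0&-1&1&1\\-1&0&1&1\\1&1&0&1\\1&1&1&0\end{bmatrix}.
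$$

*Then $\mathbf J\succ\mathbf 0$, $\mathcal Q\ne\emptyset$ and $\rho(\mathbf A)=1$. Nevertheless, the means converge to $\boldsymbol\mu$ for all $\mathbf h$, all $\boldsymbol\alpha^{(0)}\ge\boldsymbol\gamma$ and all $\boldsymbol\beta^{(0)}$.*

**Proof** See Appendix G. ∎

In this example the precisions approach their limit only at rate $1/l$. The lag damps the error by a factor of about $1-1/l$ at step $l$, and the product of these factors tends to zero.

## 7. Conclusions

The convergence conditions of Li and Wu (2019) follow from one upper-limit argument for the precisions and one change of variables for the linear coefficients. No computation trees, walk-sums or general asynchronous convergence theorems are needed. The condition $\rho(\mathbf A)<1$ is necessary and sufficient for the limiting iteration. For the joint iteration it remains sufficient, while the necessary condition is $\rho(\mathbf A)\le1$, and equality can occur.

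## Appendix A. Proof of Lemma 1

We make two observations.

**(i)** *If $\mathbf q$ is a subsolution, then all updates are defined and $\mathbf a^{(l)}\ge\mathbf q$ for all $l$.*

We have $\mathbf q\le\mathbf g(\mathbf q)<\mathbf 0\le\mathbf a^{(0)}$. If the values read by an update are at least those of $\mathbf q$, then its denominator is at least $p_{j\to i}(\mathbf q)>0$ and its result is at least $g_{j\to i}(\mathbf q)\ge q_{j\to i}$. Induction on $l$ proves (i).

**(ii)** *Suppose that all updates are defined, and let $\bar{\mathbf a}=\limsup_l\mathbf a^{(l)}$. If $\bar{\mathbf a}$ is finite and $\mathbf p(\bar{\mathbf a})>\mathbf 0$, then $\bar{\mathbf a}$ is a subsolution.*

Let $\varepsilon>0$. From some time on, all values read are at most those of $\bar{\mathbf a}+\varepsilon\mathbf 1$. Once every message has been updated after that time, $\mathbf a^{(l)}\le\mathbf g(\bar{\mathbf a}+\varepsilon\mathbf 1)$. Letting $l\to\infty$ and then $\varepsilon\to0$ proves (ii).

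Note also that $\bar{\mathbf a}\le\mathbf 0$, because every update gives a negative value.

*Sufficient condition.* Let $\mathbf q\in\mathcal Q$. By (i), $\bar{\mathbf a}\ge\mathbf q$, so $\bar{\mathbf a}$ is a subsolution by (ii). Now apply (i) to $\bar{\mathbf a}$ itself. The sequence $\mathbf a^{(l)}$ is bounded below by its own upper limit, so it converges to $\mathbf a^*=\bar{\mathbf a}$. By (i) again, $\mathbf a^*$ is the greatest subsolution.

Passing to the limit in (4) gives $\mathbf a^*=\mathbf g(\mathbf a^*)$. On each edge, therefore,

$$
\nu_i(\mathbf a^*)\,p^*_{j\to i}=(p^*_{i\to j}+a^*_{j\to i})\,p^*_{j\to i}=p^*_{i\to j}\,p^*_{j\to i}-J_{ij}^2.\tag{12}
$$

The right side is symmetric in $i$ and $j$, so $\nu_i(\mathbf a^*)$ and $\nu_j(\mathbf a^*)$ have the same sign. Since $\nu_1(\mathbf a^*)\ge\nu_1(\mathbf q)>0$ and the graph is connected, both parts of (7) follow.

*Necessary condition.* If the variances converge to positive numbers, then $\nu_i(\bar{\mathbf a})\ge\lim_l\nu_i(\mathbf a^{(l)})>0$ for every $i$. Since $\bar{\mathbf a}\le\mathbf 0$, no entry of $\bar{\mathbf a}$ can be $-\infty$, and $p_{i\to j}(\bar{\mathbf a})\ge\nu_i(\bar{\mathbf a})>0$. By (ii), $\bar{\mathbf a}\in\mathcal Q$.

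## Appendix B. Proof of Lemma 2

Sum (9) over the messages read by the update of $j\to i$, and use $h_j=J_{jj}\mu_j+\sum_{k\in\mathcal B_j}J_{jk}\mu_k$. This gives

$$
\sum_{k\in\mathcal B_j\setminus i}\hat e_{k\to j}
=\Big(h_j+\sum_{k\in\mathcal B_j\setminus i}\hat b_{k\to j}\Big)-J_{ij}\mu_i-p_{j\to i}(\hat{\mathbf a})\,\mu_j.
$$

Multiply by $-J_{ij}/p_{j\to i}(\hat{\mathbf a})$. By (4), the three terms on the right become the three terms of (9), which proves the first identity in (10).

Summing (9) over all messages entering $i$ likewise gives $\sigma_i(\mathbf e^{(l)})=h_i+\sigma_i(\mathbf b^{(l)})-\nu_i(\mathbf a^{(l)})\mu_i$. With (5), this is the second identity.

## Appendix C. Proof of Theorem 3

Lemma 1 gives the assertions about variances, because the greatest subsolution depends only on $\mathbf J$.

Let $\mathcal Q\ne\emptyset$. By (10), $\mathbf e^{(l)}=\mathbf A_l\mathbf e^{(l-1)}$, where $\mathbf A_l$ is given by (8) with $\mathbf p(\mathbf a^{(l-1)})$ in place of $\mathbf p^*$. In the joint iteration $\mathbf A_l\to\mathbf A$, and in the limiting iteration $\mathbf A_l=\mathbf A$.

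*Sufficient condition.* If $\rho(\mathbf A)<1$, choose an operator norm and a number $\theta$ with $\|\mathbf A\|<\theta<1$. Then $\|\mathbf A_l\|\le\theta$ for large $l$. Hence $\mathbf e^{(l)}\to\mathbf 0$, and the means converge to $\boldsymbol\mu$ by (10).

*Necessary condition.* Suppose that the means of the limiting iteration converge to unique values. As $\boldsymbol\beta^{(0)}$ varies, $\mathbf e^{(0)}$ ranges over all real vectors, and the choice $\mathbf e^{(0)}=\mathbf 0$ shows that the limit is $\boldsymbol\mu$. By (10), $\sigma_j(\mathbf A^l\mathbf u)\to0$ for every $j$ and every real, hence every complex, vector $\mathbf u$.

Let $\mathbf A\mathbf u=\lambda\mathbf u$ with $|\lambda|\ge1$. Then $\lambda^l\sigma_j(\mathbf u)\to0$ forces $\sigma_j(\mathbf u)=0$, so the sum in (8) equals $-u_{i\to j}$. Applying this to both directions of an edge gives

$$
\lambda u_{j\to i}=\frac{J_{ij}}{p^*_{j\to i}}\,u_{i\to j},
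\qquad
\lambda^2u_{j\to i}=\frac{J_{ij}^2}{p^*_{j\to i}\,p^*_{i\to j}}\,u_{j\to i}.
$$

The last fraction lies in $(0,1)$ by (7), so $\mathbf u=\mathbf 0$. Thus $\rho(\mathbf A)<1$.

## Appendix D. Proof of Theorem 4

The variances are again covered by Lemma 1. If $\rho(|\mathbf A|)<1$, the vector $\mathbf v=\sum_{m\ge0}|\mathbf A|^m\mathbf 1$ is positive, and $|\mathbf A|\mathbf v=\mathbf v-\mathbf 1<\theta\mathbf v$ for some $\theta\in(0,1)$. The denominators in (10) converge to $\mathbf p^*$. Hence every update after some time $T$ satisfies

$$
\frac{|e^{(l)}_{j\to i}|}{v_{j\to i}}\le\theta\max_{k\in\mathcal B_j\setminus i}\frac{|\hat e_{k\to j}|}{v_{k\to j}},\tag{13}
$$

where an empty maximum is zero. By induction, these ratios never exceed the largest ratio over all edges and all times up to $T$. So $L=\max_{j\to i}\limsup_l|e^{(l)}_{j\to i}|/v_{j\to i}$ is finite.

Every message is updated infinitely often and the times read tend to infinity, so (13) gives $L\le\theta L$. Thus $L=0$, and the means converge to $\boldsymbol\mu$ by (10).

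## Appendix E. Proof of Corollary 5

The vector $\mathbf w=\mathbf M^{-1}\mathbf 1$ is the unique minimizer of $\frac12\mathbf x^T\mathbf M\mathbf x-\mathbf 1^T\mathbf x$. Replacing $\mathbf x$ by $|\mathbf x|$ does not increase this function, so $\mathbf w\ge\mathbf 0$. The equations $J_{jj}w_j=1+\sum_{k\in\mathcal B_j}|J_{jk}|w_k$ then give $\mathbf w>\mathbf 0$.

Put $q_{j\to i}=-|J_{ij}|w_j/w_i$. The same equations give

$$
w_j\,\nu_j(\mathbf q)=1,\qquad w_j\,p_{j\to i}(\mathbf q)=1+|J_{ij}|w_i.
$$

Hence $g_{j\to i}(\mathbf q)=-J_{ij}^2w_j/(1+|J_{ij}|w_i)>q_{j\to i}$, and $\mathbf q\in\mathcal Q$.

By Lemma 1, $\mathbf a^*=\mathbf g(\mathbf a^*)\ge\mathbf g(\mathbf q)>\mathbf q$. Thus $v_{j\to i}=w_i(a^*_{j\to i}-q_{j\to i})$ is positive, and

$$
(|\mathbf A|\mathbf v)_{j\to i}
=\frac{|J_{ij}|}{p^*_{j\to i}}\,w_j\big(p^*_{j\to i}-p_{j\to i}(\mathbf q)\big)
<|J_{ij}|w_j-\frac{J_{ij}^2w_i}{p^*_{j\to i}}=v_{j\to i}.
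$$

So $|\mathbf A|$ is a contraction in the maximum norm weighted by $\mathbf v$, and $\rho(|\mathbf A|)<1$. Theorem 4 now applies.

## Appendix F. Proof of Theorem 6

In model (11),

$$
\mathbf x^T\mathbf M\mathbf x=\sum_i\zeta_ix_i^2+\sum_{\text{edges }\{i,j\}}\eta_{ij}\big(|c_{ij}|x_i-|c_{ji}|x_j\big)^2.
$$

If this vanishes, then $x_i=0$ at a node with $\zeta_i>0$, and the edge terms carry the value zero to every other node. Hence $\mathbf M\succ\mathbf 0$, and Corollary 5 applies.

## Appendix G. Proof of Proposition 7

Let $\mathbf A_l$ be as in Appendix C, and put $r^{(l)}_{j\to i}=J_{ij}/p_{j\to i}(\mathbf a^{(l-1)})$ and $\sigma_j^{(l)}=\sigma_j(\mathbf e^{(l)})$. The recursion (10) reads $e^{(l)}_{j\to i}=r^{(l)}_{j\to i}(e^{(l-1)}_{i\to j}-\sigma_j^{(l-1)})$. Applying it twice gives, in either iteration,

$$
e^{(l)}_{j\to i}=r^{(l)}_{j\to i}\,r^{(l-1)}_{i\to j}\big(e^{(l-2)}_{j\to i}-\sigma_i^{(l-2)}\big)-r^{(l)}_{j\to i}\,\sigma_j^{(l-1)}.\tag{14}
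$$

*Part (a).* As in Appendix C, $\boldsymbol\sigma^{(l)}\to\mathbf 0$ for every $\mathbf e^{(0)}$. By (7), the product $r^{(l)}_{j\to i}r^{(l-1)}_{i\to j}$ has a limit in $(0,1)$, so (14) gives $\mathbf e^{(l)}\to\mathbf 0$. Thus $\mathbf A_l\cdots\mathbf A_1\to\mathbf 0$. Suppose that $\rho(\mathbf A)>1$.

We first reduce to invertible matrices. If $j$ is a leaf with neighbor $i$, then row $j\to i$ and column $i\to j$ vanish in $\mathbf A$ and in every $\mathbf A_l$. Deleting these two coordinates therefore commutes with taking products and preserves the nonzero eigenvalues. Repeating this, we may assume that every node has degree at least two. Then $\mathbf A_l$ maps the coordinates entering a node to those leaving it by an invertible diagonal matrix times the invertible matrix $\mathbf 1\mathbf 1^T-\mathbf I$. So every $\mathbf A_l$ is invertible, and

$$
\mathbf A_l\cdots\mathbf A_{T+1}\to\mathbf 0\quad\text{for every }T.\tag{15}
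$$

Choose $s\in(1,\rho(\mathbf A))$ that is not the modulus of an eigenvalue. Write $\mathbf u=\mathbf u_++\mathbf u_-$ along the invariant subspaces of $\mathbf A$ for the eigenvalues of modulus above and below $s$. There are norms on these subspaces and a number $\delta>0$ such that

$$
\|\mathbf A\mathbf u_+\|\ge(s+\delta)\|\mathbf u_+\|,\qquad \|\mathbf A\mathbf u_-\|\le(s-\delta)\|\mathbf u_-\|.
$$

The function $V(\mathbf u)=\|\mathbf u_+\|-\|\mathbf u_-\|$ then satisfies $V(\mathbf A\mathbf u)\ge sV(\mathbf u)+\delta(\|\mathbf u_+\|+\|\mathbf u_-\|)$. Since $\mathbf A_l\to\mathbf A$, there is a $T$ with $V(\mathbf A_l\mathbf u)\ge sV(\mathbf u)$ for all $\mathbf u$ and all $l>T$. Starting from a vector with $V(\mathbf u)>0$ contradicts (15).

*Part (b).* The matrix $\mathbf S$ has eigenvalue $1$ on $(1,-1,0,0)$, eigenvalue $-1$ on $(0,0,1,-1)$, and eigenvalues $\pm\sqrt5$ on the space of vectors $(x,x,y,y)$. Hence $\mathbf J\succ\mathbf 0$.

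By induction, the $l$-fold iterate of $\mathbf g$ from zero is

$$
\mathbf g^l(\mathbf 0)=-\frac{l}{(l+1)\sqrt2}\,\mathbf 1.
$$

Its limit $-\mathbf 1/\sqrt2$ is a fixed point with $p_{j\to i}=\sqrt2$ and $\nu_i=1/\sqrt2$. So $\mathcal Q\ne\emptyset$ and $\mathbf a^*=-\mathbf 1/\sqrt2$.

For any $\mathbf a^{(0)}\ge\mathbf 0$ we have $\mathbf g(\mathbf 0)\le\mathbf a^{(1)}\le\mathbf 0$, and hence $\mathbf g^l(\mathbf 0)\le\mathbf a^{(l)}\le\mathbf g^{l-1}(\mathbf 0)$. The nonzero entries in row $j\to i$ of $\mathbf A_l$ equal $S_{ij}a^{(l)}_{j\to i}$, so

$$
\mathbf A_l=(1-1/l)\,\mathbf A+O(l^{-2}).\tag{16}
$$

To control the powers of $\mathbf A$, apply (14) to the limiting iteration, where $r_{j\to i}=S_{ij}/\sqrt2$. Summing over the three neighbors $j$ of $i$ gives

$$
\boldsymbol\sigma^{(l)}=-\tfrac1{\sqrt2}\,\mathbf S\boldsymbol\sigma^{(l-1)}-\boldsymbol\sigma^{(l-2)},
$$

which is the usual recurrence for non-backtracking walks. For each eigenvalue $\lambda$ of $\mathbf S$ we have $\lambda^2<8$, so $z^2+\lambda z/\sqrt2+1$ has two distinct roots on the unit circle. Therefore $\boldsymbol\sigma^{(l)}$ is bounded, and it does not tend to zero when $\boldsymbol\sigma^{(0)}\ne\mathbf 0$. The coefficient of $e^{(l-2)}_{j\to i}$ in (14) is $1/2$, so $\mathbf A^l\mathbf e^{(0)}$ is bounded too. The powers of $\mathbf A$ are thus bounded and do not tend to zero, which shows that $\rho(\mathbf A)=1$.

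Finally, $\|\mathbf A\|\le1$ in the norm $\|\mathbf u\|=\sup_{m\ge0}\|\mathbf A^m\mathbf u\|_2$. By (16), $\|\mathbf A_l\|\le1-1/l+O(l^{-2})$. In the joint iteration we obtain $\mathbf e^{(l)}=O(1/l)$, and the means converge to $\boldsymbol\mu$.

## References

G. Barles and P. E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Analysis*, 4(3):271–283, 1991.

D. P. Bertsekas and J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

E. G. Boman, D. Chen, O. Parekh, and S. Toledo. On factor width and symmetric H-matrices. *Linear Algebra and its Applications*, 405:239–248, 2005.

D. Chazan and W. Miranker. Chaotic relaxation. *Linear Algebra and its Applications*, 2(2):199–222, 1969.

J. Du, S. Ma, Y.-C. Wu, S. Kar, and J. M. F. Moura. Convergence analysis of distributed inference with vector-valued Gaussian belief propagation. *Journal of Machine Learning Research*, 18, 2018. arXiv:1611.02010.

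R. A. Horn and C. R. Johnson. *Matrix Analysis*. Cambridge University Press, 1985.

M. Leng and Y.-C. Wu. Distributed clock synchronization for wireless sensor networks using belief propagation. *IEEE Transactions on Signal Processing*, 59(11):5404–5414, 2011.

B. Li and Y.-C. Wu. Convergence of Gaussian belief propagation under general pairwise factorization: Connecting Gaussian MRF with pairwise linear Gaussian model. *Journal of Machine Learning Research*, 20:1–30, 2019.

D. M. Malioutov, J. K. Johnson, and A. S. Willsky. Walk-sums and belief propagation in Gaussian graphical models. *Journal of Machine Learning Research*, 7:2031–2064, 2006.

C. C. Moallemi and B. Van Roy. Consensus propagation. *IEEE Transactions on Information Theory*, 52(11):4753–4766, 2006.

C. C. Moallemi and B. Van Roy. Convergence of min-sum message passing for quadratic optimization. *IEEE Transactions on Information Theory*, 55(5):2413–2423, 2009.

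Q. Su and Y.-C. Wu. Convergence analysis of the variance in Gaussian belief propagation. *IEEE Transactions on Signal Processing*, 62(19):5119–5131, 2014.

Q. Su and Y.-C. Wu. On convergence conditions of Gaussian belief propagation. *IEEE Transactions on Signal Processing*, 63(5):1144–1155, 2015.

A. Tarski. A lattice-theoretical fixpoint theorem and its applications. *Pacific Journal of Mathematics*, 5(2):285–309, 1955.

Y. Watanabe. Gaussian belief propagation and periodic Jacobi matrices on trees: Spectral curve, antibound poles, and fixed points. arXiv:2611.29381, 2026.

Y. Weiss and W. T. Freeman. Correctness of belief propagation in Gaussian graphical models of arbitrary topology. In *Advances in Neural Information Processing Systems*, pages 673–679, 2000.

Z. Zhang, Q. Cai, and M. Fu. Convergence rate of a message-passing algorithm for solving linear systems. arXiv:2004.06327, 2020.
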